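# The worst-case cost of estimating spectral bounds in arcsine gradient algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric positive-definite system $Ax=b$ with condition number $\rho$ can be solved by a gradient algorithm whose inverse step-sizes follow the arcsine law between running moment estimates of the extreme eigenvalues. Pronzato, Zhigljavsky and Bukina studied such algorithms on a fixed problem, as the number $k$ of iterations tends to infinity, and found the effect of estimation to be slight. We show that this cannot hold uniformly in the problem. We work in exact arithmetic, with $\rho$ large, and take the worst case over the dimension, the spectrum and the starting point. Two update schemes are examined for golden-ratio step-sizes.

(i) If the estimates are updated at every iteration, halving the residual can take order $\rho^{3/2}$ iterations, more than steepest descent ever needs. For $k\ge\sqrt\rho$, the logarithm of the residual can exceed its Chebyshev value by order $\min\{k^{2/3},\rho^{1/4}k^{1/2}\}$. When the upper estimate uses a moment of order at least two, both bounds are sharp up to logarithmic factors, and rounding the estimates outwards reduces the halving time to $O(\sqrt\rho\log^4\rho)$.

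(ii) If the upper estimate is updated only at $O(\log k)$ prescribed iterations, halving the residual can take $e^{c\rho}$ iterations.

## 1 Introduction and motivation

Let $A\in\mathbb R^{n\times n}$ be symmetric positive-definite, with extreme eigenvalues $m<M$, and put $\rho=M/m$. A gradient algorithm with step-sizes $1/\beta_k$ produces residuals $g_k=Ax_k-b$ and rates $R_k$ given by

$$g_{k+1}=(I-A/\beta_k)g_k,\qquad R_k=\|g_k\|^2/\|g_0\|^2. \tag{1}$$

Pronzato and Zhigljavsky [7] showed that arcsine-distributed $\beta_k$ allow $R_k^{1/k}$ to approach

$$R_\infty=e^{-2\gamma(\rho)},\qquad \gamma(\rho)=\log\frac{\sqrt\rho+1}{\sqrt\rho-1}\ge\frac2{\sqrt\rho}, \tag{2}$$

the worst-case rate of conjugate gradients and Conjugate Residuals (CR). In [7, 8, 10] the unknown $m$ and $M$ are replaced by estimates computed from the residuals.

The closest work to ours is that of Pronzato, Zhigljavsky and Bukina [8]. They give conditions under which the estimates are consistent, and show that estimation changes the limiting rate only slightly. For exact bounds and a slightly shortened interval, they find that $\log R_k$ fluctuates by $O(\log k)$ with low-discrepancy step-sizes, against roughly $\sqrt k$ with independent ones. They also give a prototype algorithm that computes only $O(\log k)$ inner products.

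These results concern one fixed problem. The algorithms are meant for $k\ll n$, however, and the Chebyshev bound for CR holds for all problems of condition number $\rho$ at once. We therefore ask how much of the analysis in [8] can be made uniform. Later work on Chebyshev and arcsine schedules [2, 3] takes the spectral bounds as given. The adaptive methods of [4] rely on ratios of residual norms and a given upper bound. We know of no earlier worst-case complexity bounds for the moment-based algorithms.

Our lower bounds use eigenvalues that are almost absent from $g_0$. Delaying the discovery of an eigenvalue through the starting vector is an old idea, see Scott [9]. Here a long chain of eigenvalues is revealed, one at a time, at iterations chosen to match the step-size sequence.

The algorithms are defined in Sect. 2 and the slow examples are described in Sect. 3. Section 4 gives nearly matching bounds on the worst-case rate, and Sect. 5 a modification that restores acceleration. All proofs are in Sect. 6.

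## 2 The algorithms and their step-size sequences

Let $\nu_k$ be the spectral probability measure of $g_k$, with moments $\mu_i^{(k)}=(A^ig_k,g_k)/(g_k,g_k)$. The ratios $\mu_i^{(k)}/\mu_{i-1}^{(k)}$ lie in $[m,M]$ and are nondecreasing in $i$. For a fixed integer $i\ge1$, the estimators of [8] are

$$\widehat m_k=\min_{t\le k}\mu_1^{(t)},\qquad \widehat M_k=\max_{t\le k}\mu_i^{(t)}/\mu_{i-1}^{(t)}. \tag{3}$$

The first two iterations use $\beta_k=\mu_{\chi+1}^{(k)}/\mu_\chi^{(k)}$, with $\chi=0$ (Steepest Descent, SD) or $\chi=1$ (Minimum Residues, MR). Afterwards,

$$\beta_k=\widehat m_k+z_k(\widehat M_k-\widehat m_k),\qquad k\ge2, \tag{4}$$

where $\{z_k\}\subset[0,1]$ is fixed in advance. If some residual vanishes, all later $R_k$ are taken to be zero.

Let $F$ be the arcsine law on $[0,1]$. The mass $F([0,x])=(2/\pi)\arcsin\sqrt x$ lies between $(2/\pi)\sqrt x$ and $\sqrt x$, and no interval of length $x$ has larger mass. Writing $d(y)$ for the distance from $y\in\mathbb R$ to $[0,1]$, we have the classical identity

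$$\int\log(4|y-z|)\,F(dz)=G(d(y)),\qquad G(d)=2\operatorname{arsinh}\sqrt d. \tag{5}$$

Note that $\gamma(\rho)=G(1/(\rho-1))$. Define the discrepancy

$$D_k=1+\max_{2\le\tau\le k}\ \sup_J\big|\#\{2\le t<\tau:z_t\in J\}-(\tau-2)F(J)\big|,$$

where $J$ ranges over intervals. For $f$ of bounded variation on $[0,1]$ and $2\le s<\tau\le k$, Koksma's inequality [5, Ch. 2] gives

$$\Big|\sum_{t=s}^{\tau-1}f(z_t)-(\tau-s)\int f\,dF\Big|\le2D_k\operatorname{Var}(f). \tag{6}$$

We use two conditions, each required for all $k\ge2$:

- **(W)** $D_k\le C_0k^{3/5}$ and $z_k\ge k^{-C_0}$.
- **(LD)** $D_k\le C_0\log k$.

The *golden-ratio sequences* of [8] are built from $\alpha_j=\cos(\pi[(j+1)\varphi\bmod1])$, with $\varphi=(1+\sqrt5)/2$. They list either the numbers $(1+\alpha_j)/2$, or the pairs $(1\pm\alpha_j)/2$ in some order within each pair. They satisfy both conditions, since $\{j\varphi\}$ has logarithmic discrepancy [5, Ch. 2] and $\operatorname{dist}(j\varphi,\mathbb Z)\ge c/j$. As in Example 1 and the prototype of [8], the arcsine law occupies the whole estimated interval.

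Throughout, $c$, $C$ and $\rho_0$ denote positive constants depending at most on $i$ and $C_0$.

## 3 Slow convergence in the worst case

### 3.1 Updates at every iteration

MR halves the residual within $O(\rho)$ iterations on every problem, and SD within $O(\rho\log\rho)$. Rule (4) can be slower than both.

**Theorem 1.** *Let $i\ge1$ and assume (W). For every $\rho\ge\rho_0$ there are a problem of dimension at most $\rho$ and condition number $\rho$, and an integer $k^*\ge c\rho^{3/2}$, for which rule (4) gives*

$$R_k\ge1/4\quad\text{for all }k\le k^*,\qquad R_{k^*}\ge e^{c\rho}.$$

The mechanism is the following. Steps with $1-z_k\le\theta$ have frequency about $\sqrt\theta$, and they strongly damp the largest eigenvalue discovered so far. We arrange that each such step uncovers a new eigenvalue, a large multiple of $\theta M$ further up, on which the damping is weaker by a constant factor. This adds about $\sqrt\theta$ per iteration to $\log R_k$, which outweighs (2) when $\theta$ is a large multiple of $1/\rho$. There is room for order $1/\theta$ eigenvalues, so the process lasts for order $\theta^{-3/2}$ iterations.

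**Remark 1.** Almost every realization of an i.i.d. arcsine sequence satisfies (W) for some $C_0$, by the law of the iterated logarithm for the discrepancy and the Borel–Cantelli lemma. Th. 1 then applies, but with a problem that depends on the realization.

### 3.2 Logarithmically many updates

Let $2=s_1<s_2<\cdots$ be prescribed update times, and put $j(k)=\#\{j:s_j\le k\}$. After the two initial steps, consider any rule of the form

$$\beta_k=\widetilde m_k+z_k(\widetilde M_k-\widetilde m_k),\qquad m\le\widetilde m_k\le\beta_0,\qquad \mu_1^{(1)}\le\widetilde M_k\le\widehat M_{s_{j(k)}}. \tag{7}$$

Thus both estimates are initialized from the first two steps, and the upper one uses no residual later than the last update. We also allow the algorithm to omit any step with $z_k=1$, in which case $g_{k+1}=g_k$.

**Theorem 2.** *Let $i\ge1$, and assume (W) and $j(k)\le C_0\log k$ for $k\ge2$. For every $\rho\ge\rho_0$ there is a problem of dimension at most $\rho$ and condition number $\rho$ on which every rule (7) gives $R_k\ge1/4$ for all $k\le e^{c\rho}$. Moreover,*

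$$R_k\ge\exp(ck/\log k)\qquad\text{for }\log^3\rho\le k\le e^{c\rho}.$$

With this initialization, Th. 2 covers the golden-ratio record-moment estimators of [8, Eq. (21)]. It also covers the prototype of [8, Sect. 5], with one update per record moment as in the operation count given there. The prototype inserts a step $\beta=\widetilde M$ when an update increases $\widetilde M$. To represent this, insert an optional term $z=1$ after every update, which preserves (W).

On our example the prototype makes order $\rho$ updates before halving the residual. It therefore computes more inner products than CR, which needs $O(\sqrt\rho)$.

**Remark 2.** The examples have extremely small spectral components, and our constants are far from optimized. They rule out uniform guarantees in exact arithmetic. We make no claim about typical starting points or the effect of rounding errors.

## 4 Worst-case fluctuations of the rate of convergence

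For rule (4), define

$$E_k(\rho)=\sup\log(R_k/R_\infty^k),\qquad \Psi(k,\rho)=\min\{k^{2/3},\rho^{1/4}k^{1/2}\},$$

where the supremum is over all dimensions, all matrices of condition number $\rho$, and all $g_0\ne0$. If the true bounds were used in (4), condition (LD) would give $E_k=O(\log^2(k\rho))$; see (13) and (14) below with $\eta=0$. With estimated bounds, $E_k$ grows like a power of $k$.

**Theorem 3.**

*(i) Let $i\ge1$, $\rho\ge100$ and $k\ge2$. There is a constant $c=c(i)>0$ such that, for any sequence with $D_k\log(k\rho)\le c\,\Psi(k,\rho)$,*

$$E_k(\rho)\ge c\,\Psi(k,\rho).$$

*(ii) Let $i\ge2$ and assume (LD). For $\rho\ge\rho_0$ and $k\ge\sqrt\rho$,*

$$c\,\Psi(k,\rho)\le E_k(\rho)\le C\min\{k^{2/3}\log^{4/3}k,\ \rho^{1/4}k^{1/2}\log^{3/2}k\}.$$

For fixed $\rho\ge100$, every sequence with $D_k=o(\sqrt k/\log k)$ thus has a worst-case excess of order at least $\sqrt k$. This is the scale of the random fluctuations that low discrepancy was introduced to avoid. There is no conflict with [8], because the worst problem depends on $k$.

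Combining Th. 1, Th. 3(ii) and (2) determines the complexity exponent.

**Corollary 1.** *For rule (4) with a golden-ratio sequence, $i\ge2$ and $\rho\ge\rho_0$, the worst-case number of iterations needed to halve the residual lies between $c\rho^{3/2}$ and $C\rho^{3/2}\log^4\rho$.*

The upper bound rests on the fact that, while the estimates are nearly constant, the residual decreases at nearly the rate they predict. The final step in the proof of this fact develops an idea from the proof of [8, Th. 3]: if mass lies outside both ends of the estimated interval, a step near the upper end exposes it.

## 5 A modified algorithm

The example of Th. 1 needs many small changes of $\widehat M_k$. These can be prevented by fixing $0<\sigma\le1$ and replacing the estimates in (4) by

$$\exp\big(\sigma\lfloor\sigma^{-1}\log\widehat m_k\rfloor\big)\quad\text{and}\quad\exp\big(\sigma\lceil\sigma^{-1}\log\widehat M_k\rceil\big). \tag{8}$$

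Adaptive Chebyshev methods have a long history [6], and inflating an estimate of $M$ is common practice [1]. Here the device yields a guarantee that is independent of the dimension and the starting point.

**Theorem 4.** *Let $i\ge2$ and assume (LD). With the estimates (8), every problem with $\rho\ge100$ satisfies, for all $k\ge2$,*

$$\log R_k\le-2k\,\gamma(e^{2\sigma}\rho)+C\sigma^{-1}\log^4(k\rho).$$

For fixed $\sigma$, the residual is therefore halved within $O(\sqrt\rho\log^4\rho)$ iterations. This version evaluates moments at every iteration, so it does not keep the logarithmic count of inner products.

## 6 Proofs

We scale so that $m=1$ and $M=\rho$, and write $\gamma=\gamma(\rho)$.

### 6.1 A chain of hidden eigenvalues

Put $K=2^{i+16}$ and $w=2^{-i-9}$. Let $\rho\ge100$, $0<\xi\le3$ and $a=1+\xi$. Take $N\ge0$, integers $2\le s_1<\dots<s_N<k$, and numbers $\varepsilon_1\ge\dots\ge\varepsilon_N>0$ such that

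$$\Delta=K\sum_j\varepsilon_j\le1/4.$$

Set $s_{N+1}=k$, $\varepsilon_{N+1}=0$ and $j(t)=\#\{j\le N:s_j\le t\}$. Define

$$X_N=\rho-a,\qquad X_j=(1+K\varepsilon_j)X_{j-1},\qquad\lambda_j=a+X_j,\qquad A=\operatorname{diag}(1,\lambda_0,\dots,\lambda_N).$$

Then $X_0\ge e^{-\Delta}(\rho-a)\ge0.7\rho$. The next lemma controls the nonlinear dynamics using only upper bounds on the $\beta_t$.

**Lemma 1.** *Given numbers $0<B_t<\lambda_{j(t)}$ for $2\le t<k$, there is a vector $g_0$ with the following properties.*

*(a) $\beta_0=a$ and $\mu_1^{(1)}\ge\rho/10$. In particular $\widehat m_t\le a$ for all $t$.*

*(b) Let $2\le\tau\le k$, and suppose that $0<\beta_t\le B_t$ for $2\le t<\tau$. Then*

$$\widehat M_\tau\le a+(1+\varepsilon_{j+1}/2)X_j\qquad\text{whenever }\tau\le s_{j+1}, \tag{9}$$

$$\sqrt{R_\tau}\ge\frac{\xi^{3/2}}{32\rho}\,w^{j(\tau-1)}\prod_{t=2}^{\tau-1}\frac{\lambda_{j(t)}-B_t}{B_t}. \tag{10}$$

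*This remains true if some steps with $B_t\ge\rho/2$ are omitted.*

*(c) If $\xi=3$ and $\sum_{2\le t<\tau}1/\beta_t\le1/10$, the sum being over the steps performed, then $R_t\ge1/4$ for all $t\le\tau$.*

**Proof.** *The starting vector.* Put $B_0=a$, $B_1=\lambda_0-\xi/2$ and $Q_\tau(\lambda)=\prod_{t<\tau}(\lambda-B_t)/B_t$. For $t<s_j$ we have $B_t<\lambda_{j-1}$. Hence $Q_\tau(\lambda_j)/Q_\tau(\lambda_{j-1})$ is at least $1$ and increases with $\tau$, for $\tau\le s_j$. Define $g_0=(q_*,q_0,\dots,q_N)$, with positive entries, by

$$q_0=1,\qquad q_jQ_{s_j}(\lambda_j)=w\,q_{j-1}Q_{s_j}(\lambda_{j-1}),\qquad\xi q_*^2=\sum_j\lambda_j^\chi X_jq_j^2.$$

By the monotonicity just noted, $q_jQ_2(\lambda_j)\le w^jQ_2(\lambda_0)$, so that

$$q_j\le w^j\frac{\xi/2}{\xi/2+\lambda_j-\lambda_0}.$$

Also $q_*^2\le2\rho^2/\xi$ and $\|g_0\|^2\le(1+\xi/X_0)q_*^2\le4\rho^2/\xi$.

*The first two steps.* The definition of $q_*$ says that $\int\lambda^\chi(\lambda-a)\,d\nu_0=0$, so $\beta_0=a$. The equation for $\beta_1$ is $\int\lambda^\chi(\lambda-\beta_1)(\lambda-a)^2d\nu_0=0$. After eliminating $q_*$, it becomes

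$$\sum_j\lambda_j^\chi X_j(\lambda_j-1)q_j^2\,(\lambda_j-\xi-\beta_1)=0.$$

Thus $\beta_1+\xi$ is a weighted mean of the $\lambda_j$, in which the weight of $\lambda_j$ is at most $8q_j^2$ times that of $\lambda_0$. It follows that

$$0\le\beta_1+\xi-\lambda_0\le8\sum_{j\ge1}(\lambda_j-\lambda_0)q_j^2\le\xi\sum_{j\ge1}w^{2j}\le\xi/2.$$

In particular $70\le\beta_1\le B_1$.

Let $q_*(t)$ and $q_j(t)$ be the absolute values of the entries of $g_t$. Then

$$q_*(1)^2=\xi\sum_j(\lambda_j^\chi/X_j)\,q_j(1)^2\le6\sum_jq_j(1)^2.$$

Hence $\mu_1^{(1)}\ge\lambda_0/7$, which proves (a).

*Comparison.* The ratio $(\lambda_l-\beta)/(\lambda_{l-1}-\beta)$ increases with $\beta<\lambda_{l-1}$. Under the hypothesis of (b), we therefore have $q_l(t)\le w\,q_{l-1}(t)$ for $t\le\min\{\tau,s_l\}$. For $l>j$ we also have $\lambda_l-\lambda_j\le2(l-j)K\varepsilon_{j+1}X_j$. Consequently, for $t\le\tau\le s_{j+1}$,

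$$\frac{\mu_i^{(t)}}{\mu_{i-1}^{(t)}}-\lambda_j\le\sum_{l>j}(\lambda_l-\lambda_j)\,2^{i-1}w^{2(l-j)}\le2^{i+1}Kw^2\varepsilon_{j+1}X_j=\frac{\varepsilon_{j+1}X_j}2.$$

This is (9).

Now let $j=j(\tau-1)$. Since $(\lambda_j-\beta)/\beta$ decreases with $\beta$,

$$\|g_\tau\|\ge q_j(\tau)\ge q_jQ_\tau(\lambda_j)=w^jQ_2(\lambda_0)\prod_{t=2}^{\tau-1}\frac{\lambda_{j(t)}-B_t}{B_t}.$$

As $Q_2(\lambda_0)\ge\xi/16$, we obtain (10).

An omitted step multiplies every entry by $1$. Both comparisons survive, because $(\lambda_l-B_t)/(\lambda_{l-1}-B_t)\ge1$, and $(\lambda_j-B_t)/B_t\le1$ when $B_t\ge\rho/2$.

Finally, under the hypothesis of (c), $q_*(t)\ge\frac34\cdot\frac{69}{70}\cdot\frac9{10}\,q_*\ge\|g_0\|/2$. ∎

We next apply the lemma to rule (4). Take thresholds $1>\theta_2\ge\dots\ge\theta_{k-1}>0$. Let $s_1<\dots<s_N$ be the times $t\in[2,k)$ with $1-z_t\le\theta_t$, and put $\varepsilon_j=\theta_{s_j}$. For $u\ge a/X_0$, define

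$$f_\theta(z)=\log\frac{h_\theta(1-z)}{z+u}-\frac\theta2,\qquad h_\theta(x)=\begin{cases}64\,\theta,&x\le\theta,\\x-\theta/2,&x>\theta.\end{cases}$$

**Lemma 2.** *If $\Delta\le1/4$, there is a vector $g_0$ satisfying (a) and (c) of Lemma 1 for which rule (4) gives*

$$\tfrac12\log R_\tau\ge\log\frac{\xi^{3/2}}{32\rho}+\sum_{t=2}^{\tau-1}f_{\theta_t}(z_t),\qquad2\le\tau\le k. \tag{11}$$

*Moreover,*

$$\int f_\theta\,dF\ge\sqrt\theta-G(u),\qquad\operatorname{Var}(f_\theta)\le C\log(\rho/\theta). \tag{12}$$

**Proof.** For each $t$, put $j=j(t-1)$ and $B_t=a+z_t(1+\theta_t/2)X_j$. There are two cases.

- If $1-z_t>\theta_t$, then $j(t)=j$ and $\lambda_{j(t)}-B_t\ge(1-z_t-\theta_t/2)X_j>0$.
- Otherwise $j(t)=j+1$, and $w(\lambda_{j(t)}-B_t)\ge w(K-\frac12)\theta_tX_j\ge64\,\theta_tX_j$.

So Lemma 1 applies. Since $t\le s_{j+1}$ and $\varepsilon_{j+1}\le\theta_t$, property (a) and (9) give $\beta_t\le B_t$ by induction on $t$. Now (11) follows from (10) and $B_t\le e^{\theta_t/2}(z_t+u)X_j$.

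For $x>\theta$ we have $\log(h_\theta(x)/x)\ge-\theta/x$. Also $\int_\theta^1x^{-1}F(dx)=\frac2\pi\sqrt{(1-\theta)/\theta}$. By (5) and the symmetry of $F$,

$$\int f_\theta\,dF\ge\frac2\pi(\log64-1)\sqrt\theta-\frac\theta2-G(u)\ge\sqrt\theta-G(u).$$

The variation bound holds because $h_\theta$ is piecewise monotone with values in $[\theta/2,64]$, and $u\ge1/\rho$. ∎

### 6.2 The lower bounds

**Proof of Th. 1.** Take $\xi=3$, $u=9/\rho$, $k=\lfloor c_2\rho^{3/2}\rfloor$ and

$$\theta_t=\max\{c_12^{-0.7l},\,144/\rho\}\qquad\text{for }2^l\le t<2^{l+1}.$$

The $l$-th dyadic interval contains at most $2^l\sqrt{\theta_{2^l}}+C2^{0.6l}$ of the times $s_j$. Summing over $l$,

$$\Delta\le C\big(c_1^{3/2}+c_1+k\rho^{-3/2}+k^{0.6}/\rho\big)\le1/4$$

for small enough $c_1$ and $c_2$. Since every $\varepsilon_j\ge144/\rho$, this also gives $N+2\le\rho$.

We have $G(u)\le6/\sqrt\rho\le\sqrt{\theta_t}/2$. Applying (6) and (12) on each dyadic interval in (11), we get

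$$\log R_\tau\ge c(\tau^{0.65}+\tau/\sqrt\rho)-C\tau^{0.6}\log\rho,\qquad2\le\tau\le k.$$

Hence $\log R_\tau\ge c\tau/\sqrt\rho$ for $\tau_0\le\tau\le k$, where $\tau_0=\lceil(C\log\rho)^{20}\rceil$.

For earlier times, (a) and (W) give $\beta_t\ge z_t\widehat M_t\ge t^{-C_0}\rho/10$. Thus $\sum_{2\le t<\tau_0}1/\beta_t\le1/10$ for large $\rho$, and (c) applies. Take $k^*=k$. ∎

**Proof of Th. 2.** Use Lemma 1 with $\xi=3$, $k=\lfloor e^{c_2\rho}\rfloor$, the update times smaller than $k$, and

$$\varepsilon_j=c_1/j^2+144/\rho.$$

Then $N\le C_0c_2\rho$ and $\Delta\le K(2c_1+144C_0c_2)$. For small $c_1$ and $c_2$, we have $\Delta\le1/4$ and $N+2\le\rho$.

With $j=j(t)\ge1$, put $B_t=a+z_t(1+\varepsilon_j/2)X_{j-1}$. For $u=9/\rho$,

$$\frac{\lambda_j-B_t}{B_t}\ge\frac{1-z_t+(K-\frac12)\varepsilon_j}{(1+\varepsilon_j/2)(z_t+u)}\ge\frac{1-z_t+\varepsilon_j}{z_t+u}>0.$$

Inequality (9), used at time $s_j$ with index $j-1$, shows inductively that rule (7) gives $\beta_t\le B_t$. Steps with $z_t=1$ have $B_t\ge\rho/2$, so they may be omitted.

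Fix $3\le\tau\le k$ and put $\varepsilon=\varepsilon_{j(\tau-1)}$. In (10), bound each factor below by $(1-z_t+\varepsilon)/(z_t+u)$. The logarithm of this function of $z_t$ has variation $O(\log\rho)$, and its integral is

$$G(\varepsilon)-G(u)\ge\sqrt\varepsilon\ge c/\log\tau.$$

The factor $w^{j(\tau-1)}$ costs $O(\log\tau)$. By (6),

$$\log R_\tau\ge c\tau/\log\tau-C\tau^{0.6}\log\rho.$$

For large $\rho$, the first term dominates when $\tau\ge\log^3\rho$. Earlier times are covered by (c), as in the preceding proof. ∎

**Proof of Th. 3(i).** Put $h=c_1\Psi(k,\rho)$. Use Lemma 2 with $\theta_t=(h/k)^2$, $\xi=1/k$ and $u=a/X_0$. If $c\le c_1$, the hypothesis gives $1\le D_k\le h$. Therefore $N\le2h$ and

$$\Delta\le2Kh^3/k^2\le2Kc_1^3\le1/4$$

for small $c_1$.

We have $u\le(1+C(\Delta+\xi))/(\rho-1)$. Since $G$ is concave and vanishes at zero, $G(u)\le\gamma\,(1+C(\Delta+\xi))$. Moreover $\gamma\le3/\sqrt\rho$, so

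$$k\gamma\Delta\le\frac{6Kh^3}{k\sqrt\rho}\le6Kc_1^2h.$$

Now (6), (11) and (12) yield

$$\tfrac12\log R_k+k\gamma\ge h-Cc_1^2h-CD_k\log(k\rho),$$

with $C$ depending only on $i$. Choose $c_1$, and then $c$, so small that the right-hand side is at least $h/4$ and $c\le c_1/2$. ∎

### 6.3 The upper bounds

Assume (LD) and $\rho\ge100$, and put $L=\log(k\rho)$. We may suppose that $g_k\ne0$.

**Lemma 3.** *Let $2\le t_0<t_1\le k$, $0\le\eta\le1$ and $18/17\le M'/m'\le9\rho$. Suppose that, for $t_0\le t<t_1$, the numbers $\mu_1^{(t)}$, $\mu_2^{(t)}/\mu_1^{(t)}$ and $\beta_t$ lie in $[m',M']$, and that*

$$\Big|\log\frac{\beta_t}{m'+z_t(M'-m')}\Big|\le\eta.$$

*Then*

$$\log\frac{\|g_{t_1}\|}{\|g_{t_0}\|}\le(t_1-t_0)\big(C\sqrt\eta-\gamma(M'/m')\big)+CL^3.$$

**Proof.** *Step 1: normalization.* Use the coordinate $y=(\lambda-m')/(M'-m')$, so that $|y|\le18\rho$ on the spectrum. Let $\zeta_t\in[0,1]$ be the coordinate of $\beta_t$. Then

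$$|\zeta_t-z_t|\le\eta':=18\eta+k^{-2}.$$

Starting from $\tilde g_{t_0}=g_{t_0}$, obtain $\tilde g_{t+1}$ by multiplying each spectral component of $\tilde g_t$ by $4(y-\zeta_t)$. Thus $\tilde g_t$ is a multiple of $g_t$. Put $\Phi(t)=\log\|\tilde g_t\|$. Applying (5) and (6) to $\log4\big(z+m'/(M'-m')\big)$ gives

$$\log\frac{\|g_{t_1}\|}{\|g_{t_0}\|}\le\Phi(t_1)-\Phi(t_0)+(t_1-t_0)\big(\eta-\gamma(M'/m')\big)+CL^2. \tag{13}$$

Under $\nu_t$, the variable $y$ has mean in $[0,1]$. Its variance is at most $\mu_1^{(t)}(M'-\mu_1^{(t)})/(M'-m')^2\le18$. Hence

$$\Phi(t+1)-\Phi(t)\le\log(4\sqrt{19})<3.$$

*Step 2: growth of one component.* Since $F(\{z:|y-z|\le r\})\le\sqrt{2r}$,

$$\int\log\Big(1+\frac{2\eta'}{|y-z|}\Big)F(dz)\le\int_0^\infty\frac{2\eta'\sqrt{2r}}{r(r+2\eta')}\,dr=2\pi\sqrt{\eta'}.$$

Put $\omega=7\sqrt{\eta'}$ and $G_y=G(d(y))$. There is $H_0=CL^2$ such that, for any $T$ consecutive steps in $[t_0,t_1)$,

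$$\sum\log4|y-\zeta_t|\le T(G_y+\omega)+H_0, \tag{14}$$

$$\sum\log4|y-\zeta_t|\ge T(G_y-\omega)-H_0\qquad\text{if }G_y\ge\omega. \tag{15}$$

Indeed, apply (6) to $\log4(|y-z|\pm\eta')$, whose variation is $O(\log k)$. For (15), note that $G_y\ge\omega$ implies $d(y)\ge2\eta'$, and that $\log(1-x)\ge-\log(1+2x)$ on $[0,1/2]$.

*Step 3: fast growth can occur only near $t_1$.* Let $\delta$ be a small absolute constant, and put $H=C_1L^2$ with $C_1$ large in terms of $\delta$ and $C_0$. We claim that, for $v\ge\omega/\delta$ and $t_0\le s<t\le t_1$,

$$t-s\ge\frac Hv\quad\text{and}\quad t_1-t\ge\frac{4H}{\delta v}\qquad\Longrightarrow\qquad\Phi(t)-\Phi(s)<v(t-s). \tag{16}$$

This holds for $v\ge3$ by Step 1. It therefore suffices to prove it for $v<3$, assuming it for $(1+\delta)v$.

Suppose it fails for some $s$ and $t$. Put $W=\lceil H/v\rceil\le2H/v$. Then $t_1-t-W\ge4H/(\delta(1+\delta)v)$, so the assumption gives

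$$\Phi(t+W)-\Phi(t)<(1+\delta)vW.$$

Call an eigenvalue *low* if $G_y<(1-2\delta)v$, *high* if $G_y>(1+3\delta)v$, and *central* otherwise. Let $t\le\tau\le t+W$. Apply (14) on $[s,\tau)$ to the low part of $\tilde g_\tau$, and (15) on $[\tau,t+W)$ to its high part. Each of the two parts has norm at most

$$\exp\big(\Phi(t)-\delta H+2(\tau-t)v+H_0\big).$$

Taking $\tau=t$ shows that the central part of $\tilde g_t$ has norm at least $e^{\Phi(t)}/2$. By (15), the central part of $\tilde g_\tau$ has norm at least $e^{\Phi(t)-H_0}/2$. The non-central mass $\kappa$ of $\nu_\tau$ thus satisfies

$$\kappa\le8\exp\big(-2\delta H+4(\tau-t)v+4H_0\big).$$

Put $d=\sinh^2(v/2)$. Then $v^2/4\le d\le5$ and $k^{-2}\le\eta'\le\delta d$. The interval $[1-\delta d,1]$ has $F$-mass at least $\sqrt\delta\,v/\pi$. It therefore contains some $z_\tau$ with

$$0\le\tau-t\le\frac{2\pi D_k}{\sqrt\delta\,v}.$$

For $C_1$ large, this $\tau$ satisfies $\tau+1\le t+W<t_1$ and $\kappa\le e^{-\delta H}$. Also $0\le1-\zeta_\tau\le2\delta d$.

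The central eigenvalues form two clusters, $y=-d(1+O(\delta))$ and $y=1+d(1+O(\delta))$. Let $p_-$ and $p_+$ be their masses under $\nu_\tau$. The inequality $\mu_1^{(\tau+1)}\ge m'$ means that $\int y(y-\zeta_\tau)^2d\nu_\tau\ge0$. After division by $d(1+d)$, it gives

$$p_-(1+d)\le(1+C\delta)\,p_+d+C\rho^3\kappa/d.$$

The inequality $\mu_2^{(\tau)}\le M'\mu_1^{(\tau)}$ means that $\int(\lambda/M')(1-y)\,d\nu_\tau\ge0$. Here $\lambda/M'\le17/18$ on the lower cluster and $\lambda/M'\ge1$ on the upper one. Hence

$$p_+d\le\tfrac{17}{18}(1+C\delta)\,p_-(1+d)+C\rho^2\kappa.$$

The constants in these two inequalities are absolute. Fix $\delta$ so that $\frac{17}{18}(1+C\delta)^2\le0.99$. Then

$$1-\kappa=p_-+p_+\le C\rho^3k^4\kappa.$$

This contradicts $\kappa\le e^{-\delta C_1L^2}$ for large $C_1$, and (16) is proved.

*Step 4: summation.* Cut $[t_0,t_1]$ at the points $t_1-2^l$, $l\ge0$. The last piece increases $\Phi$ by at most $3$. Every other piece $[s,t]$ has $t_1-t\ge t-s$, so (16) applies with

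$$v=\max\Big\{\frac\omega\delta,\ \frac{4H}{\delta(t-s)}\Big\}.$$

There are $O(L)$ pieces. Therefore

$$\Phi(t_1)-\Phi(t_0)\le(t_1-t_0)\omega/\delta+CL^3\le C(t_1-t_0)\sqrt\eta+CL^3,$$

and (13) completes the proof. ∎

Narrow intervals need no such argument. If $\mu_1^{(t)}$, $\mu_2^{(t)}/\mu_1^{(t)}$ and $\beta_t$ lie in $[m',M']$ with $M'/m'<18/17$, then

$$\frac{\|g_{t+1}\|^2}{\|g_t\|^2}\le1-\frac{\mu_1^{(t)}}{\beta_t}\Big(2-\frac{M'}{\beta_t}\Big)\le1-\frac{17}{18}\cdot\frac{16}{17}=\frac19. \tag{17}$$

**Proof of Th. 3(ii).** Here $L\le3\log k$, so the lower bound follows from (i) when $\rho_0$ is large.

For the upper bound, put $V_t=\log(\widehat M_t/\widehat m_t)$, which is nondecreasing and lies in $[0,\log\rho]$. Write

$$\tfrac12\log\frac{R_k}{R_\infty^k}=\sum_{t<k}e_t-\sum_{t<k}\frac{\log\rho-V_t}{\sqrt\rho},\qquad e_t=\log\frac{\|g_{t+1}\|}{\|g_t\|}+\gamma+\frac{\log\rho-V_t}{\sqrt\rho}. \tag{18}$$

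We always have $e_t\le CL$. Since $i\ge2$, we also have $\mu_2^{(t)}/\mu_1^{(t)}\le\widehat M_t$. Thus (17) gives $e_t\le0$ when $t\ge2$ and $V_t<\log(18/17)$.

Consider a block of $T$ consecutive times $t\ge2$ on which $V_t$ varies by at most $\eta\le1$. Discard the initial times with $V_t<\log(18/17)$. Apply Lemma 3 to the rest, taking for $m'$ and $M'$ the last estimates in the block. Since

$$-\frac d{dV}\gamma(e^V)=\frac1{2\sinh(V/2)}\ge\frac1{\sqrt\rho}\qquad\text{for }0<V\le\log\rho,$$

we obtain

$$\sum_{\text{block}}e_t\le C(T\sqrt\eta+L^3). \tag{19}$$

First take $\eta=(L^4/k)^{2/3}$, which is at most $1$ for large $\rho_0$, and form blocks according to the value of $\lfloor V_t/\eta\rfloor$. There are at most $1+L/\eta$ blocks. By (18) and (19),

$$E_k\le C(k\sqrt\eta+L^4/\eta)\le Ck^{2/3}L^{4/3}.$$

This is the first upper bound, and it implies the second when $k\le\rho^{3/2}$.

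Now let $k>\rho^{3/2}$. Let $\Lambda$ be a power of two between $C_2\sqrt\rho\,L^3$ and twice that number. The times $t<\Lambda$ contribute at most $C\Lambda L$ to $\sum e_t$. For $\Lambda\le2^l<k$, let $U_l$ be the variation of $V_t$ on $[2^l,2^{l+1})\cap[0,k)$. Split this range into at most $2+U_l/\eta_l$ blocks, with $\eta_l=\Lambda2^{-l}$. By (19),

$$\sum_{t<k}e_t\le C\big(\Lambda L+\sqrt{k\Lambda}+L^4\big)+\frac{CL^3}\Lambda\sum_l2^lU_l.$$

Monotonicity of $V_t$ gives $\sum_{t<k}(\log\rho-V_t)\ge\sum_l2^lU_l$. For $C_2$ large, the negative term in (18) therefore cancels the last sum. Since $k>\rho^{3/2}$, what remains is $O(\rho^{1/4}k^{1/2}L^{3/2})$. ∎

**Proof of Th. 4.** The intervals defined by (8) are nested, and their logarithmic length is at most $\log\rho+2\sigma$. Each change increases this length by at least $\sigma$. Hence $[2,k)$ splits into at most $3+\sigma^{-1}\log\rho$ blocks on which the interval $[m',M']$ is constant.

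On each block, $M'/m'\le e^{2\sigma}\rho\le9\rho$. Apply (17) if $M'/m'<18/17$, and Lemma 3 with $\eta=0$ otherwise. In both cases, a block of length $T$ changes $\log\|g_t\|$ by at most $-T\gamma(e^{2\sigma}\rho)+CL^3$. The two initial steps contribute $O(L)$. Summing gives the result. ∎
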